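\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vol}{\operatorname{vol}_\rho}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{A criterion for almost global synchronization of identical oscillators weakly coupled through an environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ identical oscillators with a linearly stable limit cycle, acting with strength $\beta$ on a common environment which has a linearly stable rest state. Katriel showed that for small $\beta>0$ the synchronized oscillation is locally stable if $\Gamma'(0)>0$, where $\Gamma$ is the phase interaction function, and asked for criteria for global stability. We prove that if $\Gamma'(0)>\frac14\int_0^{2\pi}|\Gamma'''+\Gamma'|$, then this oscillation attracts almost every solution whose oscillators start in a prescribed compact part of the basin of the cycle. This holds for all $n$ and all $\beta>0$ below a threshold independent of $n$. The interaction need not be odd or sinusoidal, and the constant $\frac14$ is optimal. We give applications to interactions with two harmonics, to $\lambda-\omega$ oscillators, and to weakly nonlinear Van der Pol oscillators.
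\end{abstract}

\section{Introduction}

The purpose of this paper is to find conditions under which a population of oscillators, interacting only through a shared environment, falls into step from almost every initial state. The model is
\begin{equation}\label{s1}
\dot x_k=f(x_k,y),\qquad 1\le k\le n,
\end{equation}
\begin{equation}\label{s2}
\dot y=g(y)+\frac{\beta}{n}\sum_{j=1}^n h(x_j,y),
\end{equation}
where $x_k\in\Real^d$, $y\in\Real^p$, and $f,g,h$ are $C^\infty$. One may think of $x_k$ as the chemical state of a cell and of $y$ as that of the surrounding medium. Small $\beta$ then corresponds to a dilute population. A {\bf synchronized oscillation} is a periodic solution with $x_1=\dots=x_n$.

Suppose that for $\beta=0$ the environment has a linearly stable rest state, at which each oscillator has a linearly stable cycle. Katriel (\cite{katriel}, Theorem 4.1) proved that a synchronized oscillation exists for small $|\beta|$, and found a number $\sigma$ such that this oscillation is linearly stable when $\sigma\beta>0$ and unstable when $\sigma\beta<0$. The result is local. He pointed out that other behavior might coexist with synchrony when $n$ is large, even if it does not for $n=2$, and raised the problem of finding criteria for global stability (\cite{katriel}, section 7).

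We give such a criterion for weak coupling. Take $\beta>0$. Katriel's number is $\sigma=\Gamma'(0)$, where $\Gamma$ is the $2\pi$-periodic interaction function recalled in section \ref{prelim}. We attach to $\Gamma$ a second number $\kappa$, which satisfies
\begin{equation}\label{intro}
0\le\kappa\le\frac14\int_0^{2\pi}|\Gamma'''(s)+\Gamma'(s)|\,ds .
\end{equation}
Our main result is that {\it if $\sigma>\kappa$, then almost every solution whose oscillators start in a prescribed compact part of the basin of the cycle converges to the synchronized oscillation, for all $n$ and all $0<\beta<\beta_0$, where $\beta_0$ does not depend on $n$}. The resulting explicit condition becomes insufficient if $\frac14$ is replaced by any smaller constant.

The earlier global results closest to ours are of two kinds. For systems of the form (\ref{s1}),(\ref{s2}), Russo and Slotine \cite{russo} proved synchronization from all initial states when $\dot x=f(x,y)$ is contracting for every input $y$. This hypothesis excludes units which oscillate in a constant environment. The second kind concerns the phase model
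\begin{equation}\label{daido}
\dot\theta_k=\frac1n\sum_{j=1}^n\Gamma(\theta_j-\theta_k),
\end{equation}
which approximates (\ref{s1}),(\ref{s2}), in a rotating frame and in slow time, on time intervals of length $O(1/\beta)$ \cite{hoppensteadt}. For sinusoidal $\Gamma$ its global behavior is known through the constants of motion and the Lyapunov function of Watanabe and Strogatz \cite{ws} (see also \cite{chen}). For odd analytic $\Gamma$ it is a gradient system, and Polyanskiy, Rigollet and Yao \cite{pry} proved almost global synchronization for every $n$ under a bound on the $L^1$ norm of $\Gamma'''$, by showing that all other equilibria are unstable. For given $n$ and $\Gamma$, Kudeyt et al.\ \cite{kudeyt} search by computer for a certificate in the form of a density, following Rantzer \cite{rantzer}.

These results do not settle the question for (\ref{s1}),(\ref{s2}). The environment responds with a lag, so that $\Gamma$ is in general not odd, and solutions of (\ref{daido}) need not tend to equilibria. Even when $\Gamma$ is sinusoidal, the terms neglected in (\ref{daido}) need not respect the constants of motion, and they act for an infinite time on arbitrarily many oscillators.

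We use Rantzer's idea of an expanding measure, with the explicit density
$$\prod_{k=1}^n\frac{1}{\sin\frac12(\theta_{k+1}-\theta_k)},$$
the phases being listed in cyclic order. This expression is known in physics as the Parke--Taylor factor \cite{parke}. The Watanabe--Strogatz constants are quotients of such products, and their relation to the Liouville equation for sinusoidal coupling is developed in \cite{taga}. We show that the measure with this density is expanded at a rate at least $\beta(\sigma-\kappa)-O(\beta^2)$, uniformly in $n$. The measure is infinite near every cluster state, but away from full synchrony it diverges only logarithmically, which leaves no room for exponential growth.

Section \ref{prelim} contains the definitions and the estimates for $\kappa$. In section \ref{phase} we prove a criterion, Theorem \ref{phasethm}, for a class of phase equations which includes (\ref{daido}). In section \ref{weak} we reduce (\ref{s1}),(\ref{s2}) exactly to an equation of this class and obtain the main result, Theorem \ref{main}. In section \ref{sharp} we derive explicit conditions and examine their sharpness. Section \ref{examples} treats $\lambda-\omega$ and Van der Pol oscillators, and section \ref{discussion} comments on the scope of the results.

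\section{Synchronization, interaction functions and gaps}
\label{prelim}

We translate the rest state of the environment to the origin and rescale time so that the cycle has period $2\pi$. The standing hypothesis, which is that of \cite{katriel}, Theorem 4.1(iii), then reads as follows.

\begin{assumption}\label{A1}
(i) $g(0)=0$, and all eigenvalues of $A=g'(0)$ have negative real parts.

\noindent (ii) The equation $\dot x=f(x,0)$ has a solution $\bar x(t)$ of minimal period $2\pi$, whose $d-1$ nontrivial Floquet multipliers lie inside the unit circle.
\end{assumption}

Replacing $(\beta,h)$ by $(-\beta,-h)$ does not change the system, so we take $\beta>0$ until section \ref{examples}. We write $\T=\Real/2\pi\mathbb{Z}$ and $\one=(1,\dots,1)$. Vectors of phases are measured in the maximum norm.

The {\bf uncoupled system}
\begin{equation}\label{unc}
\dot x=f(x,y),\qquad \dot y=g(y)
\end{equation}
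has the linearly stable periodic orbit $O=\{(\bar x(t),0)\}$. Its basin of attraction is an open set $\cB\subset\Real^{d+p}$. For small $\beta$ this orbit continues to a periodic solution $(x_\beta,y_\beta)$ of (\ref{s1}),(\ref{s2}) with $n=1$, which gives a synchronized oscillation for every $n$. For $K\subset\Real^{d+p}$ we put
$$K_n=\{(x_1,\dots,x_n,y)\;|\;(x_k,y)\in K,\ 1\le k\le n\}.$$
A solution {\bf synchronizes} if $x_j(t)-x_k(t)\to0$ as $t\to\infty$ for all $j,k$. It {\bf converges to the synchronized oscillation} if, for some $\tau$,
$$\max_k|x_k(t)-x_\beta(t+\tau)|+|y(t)-y_\beta(t+\tau)|\to0$$
exponentially. The words `null' and `almost every' refer to Lebesgue measure.

Let $q$ be the periodic solution of $\dot q=-f_x(\bar x(t),0)^*q$ with $\langle q,\dot{\bar x}\rangle\equiv1$, and set
$$Z(s)=f_y(\bar x(s),0)^*q(s),\qquad P(s)=\int_0^\infty e^{rA}h(\bar x(s-r),0)\,dr,$$
\begin{equation}\label{defH}
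H(\phi,\psi)=\langle Z(\phi),P(\psi)\rangle .
\end{equation}
Thus $Z$ is the phase response to the environment, and $P$ is the periodic solution of $P'=AP+h(\bar x,0)$. The {\bf interaction function} and its slope at the origin are
\begin{equation}\label{defG}
\Gamma(\phi)=\frac1{2\pi}\int_0^{2\pi}H(s,s+\phi)\,ds,\qquad \sigma=\Gamma'(0).
\end{equation}
Differentiation under the integral shows that $\sigma$ is the number defined in \cite{katriel}.

For a function $V$ on $\T$ and $a\ne b$ in $\T$, let
$$E_V(a,b)=\frac{V'(a)+V'(b)}2-\frac{V(b)-V(a)}2\cot\frac{b-a}2 .$$
This is symmetric in $a,b$. If $V$ is smooth, $E_V$ extends to a smooth function on $\T^2$ which vanishes on the diagonal, and by symmetry its gradient vanishes there too. A {\bf configuration} is a set $S\subset\T$ of $m\ge2$ points, listed as $a_1<\dots<a_m<a_{m+1}=a_1+2\pi$. The arcs $[a_k,a_{k+1}]$ are its {\bf gaps}. We define
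\begin{equation}\label{defk}
\cE_V(S)=\sum_{k=1}^mE_V(a_k,a_{k+1}),\qquad \kappa=\sup_{S\ni0}\cE_\Gamma(S).
\end{equation}
Since $E_\Gamma(a,b)=O((b-a)^2)$, configurations with small gaps show that $\kappa\ge0$. Upper bounds are given by the next lemma. Integration by parts over each gap is also used in \cite{pry}, with a quadratic kernel, in the study of equilibria.

\begin{lemma}\label{gaps}
Let $S$ be any configuration.

\noindent (i) If $V\in C^2(\T)$ and $c\in\Real$, then $|\cE_V(S)|\le\int_0^{2\pi}|V''+V-c|$.

\noindent (ii) If $V\in C^3(\T)$, then $|\cE_V(S)|\le\frac14\int_0^{2\pi}|V'''+V'|$.

\noindent (iii) If $V(\phi)=c_0+c_1\cos\phi+c_2\sin\phi+c_3\sin(2\phi+\alpha)$, then $|\cE_V(S)|\le4|c_3|$.
\end{lemma}

\begin{proof}
For an arc $[a,b]$ of length $\ell\in(0,2\pi)$ put
$$k(s)=\frac{\cos(s-\frac{a+b}2)-\cos\frac\ell2}{2\sin\frac\ell2}.$$
We have $k'''+k'=0$, $k(a)=k(b)=0$, $k'(a)=-k'(b)=\frac12$ and $k''(a)=k''(b)=-\frac12\cot\frac\ell2$. Integration by parts gives
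\begin{equation}\label{peano}
E_V(a,b)=-\int_a^bk'\,(V''+V-c)=\int_a^bk\,(V'''+V'),
\end{equation}
where the first equality needs only $V\in C^2$.

(i) If $\ell\le\pi$ then $|k'|\le\frac12$ on $[a,b]$. At most one gap is longer than $\pi$. For that gap we use $E_V(a,b)=E_V(b,a+2\pi)$ and apply (\ref{peano}) to the complementary arc. Almost every point of $\T$ belongs to at most two of the arcs used, and (i) follows.

(ii) Let $k_S$ be the function on $\T$ which equals, on each gap, the kernel of that gap. Then $\cE_V(S)=\int_\T k_S(V'''+V')$. Since $V'''+V'$ is orthogonal to $1,\cos,\sin$, it suffices to bring the values of $k_S$ into $[0,\frac12]$ by subtracting a combination of these three functions, and then to subtract $\frac14$.

On a gap of length $\ell$ we have $0\le k_S\le\frac12\tan\frac\ell4$, so there is nothing to do if no gap is longer than $\pi$. Otherwise let $\ell>\pi$ be the length of the long gap, let $k$ be its kernel, regarded as a function on all of $\T$, and put $t=\tan\frac\ell4>1$. On the long gap $0\le k_S=k\le\frac t2$. On its complement both $k_S$ and $-k$ take values in $[0,\frac1{2t}]$. Hence, on all of $\T$,
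$$0\le k_S-\frac{t^2-1}{t^2+1}\,k\le\frac t{1+t^2}\le\frac12 .$$

(iii) By (\ref{peano}) the first three terms contribute nothing. Translation reduces the claim to the upper bound $\cE_V(S)\le4$ for $V=\sin2\phi$. For this function a direct calculation gives
$$E_V(a,b)=\tfrac12(\cos b-\cos a)^2-\tfrac12(\sin b-\sin a)^2\le|\cos b-\cos a|,$$
and the total variation of the cosine on $\T$ is $4$.
\end{proof}

\section{Criterion for almost global synchronization of phases}
\label{phase}

In this section $H$ is any smooth function on $\T^2$, and $\Gamma,\sigma,\kappa$ are obtained from it by (\ref{defG}),(\ref{defk}). We consider the following system for $\theta\in\T^n$:
\begin{equation}\label{ph}
\dot\theta_k=1+\beta v(\theta_k;\theta),\qquad v(\phi;\theta)=\frac1n\sum_{j=1}^nH(\phi,\theta_j)+\beta e(\phi;\theta).
\end{equation}
The remainder $e$ may depend on $n$ and $\beta$. We assume that it is $C^1$ on $\T\times\T^n$ and $C^2$ in $\phi$, and that for all $\theta$
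\begin{equation}\label{rem}
\max_\phi\big(|e|+|e_\phi|+|e_{\phi\phi}|\big)+\sum_{j=1}^n\max_\phi|e_{\theta_j}|\le M .
\end{equation}
The {\bf spread} $\spr(\theta)$ is the length of the shortest arc containing $\theta_1,\dots,\theta_n$. For even $n$ we denote by $\theta^*$ the vector whose first $n/2$ entries are $0$ and whose other entries are $\pi$.

\begin{theorem}\label{phasethm}
There exist $\beta_1,\delta_1>0$, depending only on $H$ and $M$, such that the following holds for (\ref{ph}),(\ref{rem}) whenever $n\ge2$ and $0<\beta<\beta_1$.

\noindent (i) If $\sigma>0$ and $\spr(\theta(0))\le\delta_1$, then $\spr(\theta(t))\to0$ exponentially.

\noindent (ii) If $\sigma>\kappa$, then $\spr(\theta(t))\to0$ exponentially for almost every $\theta(0)\in\T^n$.

\noindent (iii) If $\sigma<0$, then $\spr(\theta(t))\to0$ only when $\spr(\theta(0))=0$.

\noindent (iv) If $\sigma>0$, $\Gamma'(\pi)>0$, $n$ is even and $|\theta(0)-\theta^*-s\one|\le\delta_1$ for some $s$, then $\spr(\theta(t))\not\to0$.
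\end{theorem}

The main assertion is (ii). Note that the remainder is not required to have any symmetry. What matters is that all phases are carried by the same vector field $v(\cdot\,;\theta)$ on the circle, as one expects of oscillators exposed to the same environment.

When $H(\phi,\psi)=\Gamma(\psi-\phi)$ and $e=0$, a rotating frame and a change of time turn (\ref{ph}) into (\ref{daido}). The theorem therefore applies to (\ref{daido}), for any smooth $\Gamma$, with no small parameter.

\begin{proof}[Proof of Theorem \ref{phasethm}]
Constants denoted by $C$, or implied by $O(\cdot)$, depend only on $H$ and $M$. Lifting the phases to $\Real$, we have
\begin{equation}\label{drift}
|\theta(t+s)-\theta(t)-s\one|\le C\beta,\qquad 0\le s\le2\pi .
\end{equation}
Since $v$ is periodic in $\phi$ and $v_\phi$ is bounded, every difference $\ell=\theta_j-\theta_k+2\pi i$, $i\in\mathbb{Z}$, satisfies
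\begin{equation}\label{slow}
|\dot\ell|\le C\beta|\ell| .
\end{equation}
In particular distinct phases never meet, and their cyclic order is preserved.

Suppose that $0<\spr(\theta(t))\le1$. For small $\beta$, the spread remains below $2$ on $[t,t+2\pi]$ and is the difference of two fixed phases. Its logarithmic derivative is $\beta v_\phi(\zeta;\theta)$ for some $\zeta$ between them. At time $t+s$ all phases lie within $\spr(\theta(t))+C\beta$ of $\theta_1(t)+s$. Also $\int_0^{2\pi}H_\phi(s,s)ds=-\int_0^{2\pi}H_\psi(s,s)ds=-2\pi\sigma$. Therefore
$$\log\frac{\spr(\theta(t+2\pi))}{\spr(\theta(t))}=-2\pi\beta\big[\sigma+O(\spr(\theta(t))+\beta)\big].$$
Together with (\ref{slow}), this proves (i) and (iii).

To prove (ii) we discard the null set on which two phases coincide. After relabeling, it suffices to consider the invariant region
$$\theta_1<\theta_2<\dots<\theta_n<\theta_{n+1}=\theta_1+2\pi .$$
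We regard $\theta$ also as a configuration. We put $\ell_k=\theta_{k+1}-\theta_k$, and denote by $\vol$ the measure on this region of $\T^n$ with density
$$\rho(\theta)=\prod_{k=1}^n\frac1{\sin(\ell_k/2)} .$$
If $\varphi_t$ is the flow of (\ref{ph}), Liouville's formula gives
\begin{equation}\label{liou}
\vol(\varphi_tW)=\int_W\exp\Big(\beta\int_0^t\Lambda(\varphi_s\theta)\,ds\Big)\rho(\theta)\,d\theta,
\end{equation}
where $\beta\Lambda$ is the divergence of the vector field plus the derivative of $\log\rho$ along it. Explicitly,
\begin{align*}
\Lambda(\theta)&=\sum_{k}\big[v_{\theta_k}(\theta_k;\theta)+v_\phi(\theta_k;\theta)\big]-\sum_k\frac{v(\theta_{k+1};\theta)-v(\theta_k;\theta)}2\cot\frac{\ell_k}2\\
&=\sum_kv_{\theta_k}(\theta_k;\theta)+\cE_{v(\cdot;\theta)}(\theta),
\end{align*}
where $v_{\theta_k}$ is the partial derivative at fixed $\phi$. By (\ref{rem}) and Lemma \ref{gaps}(i), $\Lambda=\Lambda_0+O(\beta)$, with
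$$\Lambda_0(\theta)=\frac1n\sum_{j=1}^n\Big[H_\psi(\theta_j,\theta_j)+\sum_{k=1}^nE_{H(\cdot,\theta_j)}(\theta_k,\theta_{k+1})\Big].$$

The function $(a,b,\psi)\mapsto E_{H(\cdot,\psi)}(a,b)$ is smooth on $\T^3$, and its gradient vanishes where $a=b$. Its gradient at $(\theta_k,\theta_{k+1},\theta_j)$ is thus $O(\ell_k)$. Since $\sum_k\ell_k=2\pi$, we get $\sum_i|\partial\Lambda_0/\partial\theta_i|\le C$. The lifted region is convex, so $\Lambda_0$ is Lipschitz in the maximum norm with a constant independent of $n$. By (\ref{drift}),
\begin{equation}\label{av1}
\int_0^{2\pi}\Lambda(\varphi_s\theta)\,ds=\int_0^{2\pi}\Lambda_0(\theta+s\one)\,ds+O(\beta).
\end{equation}
Now $E_V$ is linear in $V$ and commutes with translations, and the mean of $H(\phi+s,\psi+s)$ over $s$ is $\Gamma(\psi-\phi)$. Moreover $E_{\Gamma(\psi-\cdot)}(a,b)=-E_\Gamma(\psi-b,\psi-a)$. Let $S_j=\{\theta_j-\theta_k\;|\;1\le k\le n\}$. Each $S_j$ contains $0$, and hence
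\begin{equation}\label{av2}
\frac1{2\pi}\int_0^{2\pi}\Lambda_0(\theta+s\one)\,ds=\sigma-\frac1n\sum_{j=1}^n\cE_\Gamma(S_j)\ge\sigma-\kappa .
\end{equation}
From (\ref{liou})--(\ref{av2}) we obtain, for every Borel subset $W$ of the region,
\begin{equation}\label{grow}
\vol(\varphi_tW)\ge e^{\beta(\sigma-\kappa-C\beta)t}\vol(W),\qquad t=2\pi,4\pi,\dots
\end{equation}
We choose $\beta_1$ so that the exponent is positive. This choice does not involve $n$.

Now fix $n$ and $\beta$, and put $\epsilon=\min(\delta_1,2\pi/n)$. For $0<\gamma<1$ let $W$ be the set of $\theta$ with $\ell_k\ge\gamma$ for all $k$ and $\spr(\varphi_t\theta)\ge\epsilon$ for all $t\ge0$. At a point of $\varphi_tW$, the length of a largest gap lies in $[\epsilon,2\pi-\epsilon]$, so its factor in $\rho$ is at most $\pi/\epsilon$. By (\ref{slow}), every other gap has length $\ell_k\in[\gamma e^{-C\beta t},\pi]$, and its factor is at most $\pi/\ell_k$. We split $\varphi_tW$ according to the index of the largest gap, and use $\theta_1$ and the other $n-1$ lengths as coordinates. This gives
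$$\vol(\varphi_tW)\le 2\pi n\,\frac\pi\epsilon\,\Big[\pi\Big(\log\frac\pi\gamma+C\beta t\Big)\Big]^{n-1}.$$
The right side is a polynomial in $t$, so (\ref{grow}) forces $\vol(W)=0$. Letting $\gamma\to0$ along a sequence, we find that almost every solution has spread less than $\delta_1$ at some time. Since $\sigma>\kappa\ge0$, part (i) completes the proof of (ii).

For (iv), take $\delta_1<1$ so small that $\Gamma'\ge c>0$ within distance $2\delta_1$ of $0$ and of $\pi$. Write $\theta=\theta^*+\vartheta$ and $\osc\vartheta=\max_k\vartheta_k-\min_k\vartheta_k$. By (\ref{drift}), over a time $2\pi$ the phase $\theta_k$ increases by
$$2\pi+\frac{2\pi\beta}n\sum_j\Gamma(\theta_j-\theta_k)+O(\beta^2).$$
The sum $\sum_j\Gamma(\theta_j^*-\theta_k^*)$ does not depend on $k$. Hence, if $\osc\vartheta\le2\delta_1$, the new value of $\vartheta_k$ is, up to a term independent of $k$,
$$\vartheta_k+\frac{2\pi\beta}n\sum_jc_{kj}(\vartheta_j-\vartheta_k)+O(\beta^2),\qquad c\le c_{kj}\le C.$$
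For small $\beta$ the matrix acting on $\vartheta$ is stochastic, with all entries at least $2\pi c\beta/n$. The new value of $\osc\vartheta$ is therefore at most $(1-2\pi c\beta)2\delta_1+C\beta^2$, which is at most $2\delta_1$ when $\beta$ is small. Thus $\spr(\theta(t))\ge\pi-2\delta_1$ at all positive multiples of $2\pi$.
\end{proof}

\section{Almost global synchronization under weak coupling through an environment}
\label{weak}

We return to (\ref{s1}),(\ref{s2}), with $H$ given by (\ref{defH}). In general one has to assume that each oscillator starts in the basin of the cycle, since (\ref{unc}) may have other attractors. This restriction can be dropped in the following situation, which is common for planar oscillators.

\begin{assumption}\label{A2}
The system (\ref{unc}) has an equilibrium $(x_*,0)$ at which all eigenvalues of $f_x$ have positive real parts. Every solution of (\ref{unc}) exists for all $t\ge0$ and tends either to $O$ or to $(x_*,0)$.
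\end{assumption}

\begin{theorem}\label{main}
Suppose that Assumption \ref{A1} holds. Let $K$ be a compact subset of $\cB$ or, if Assumption \ref{A2} also holds, any compact subset of $\Real^{d+p}$. There exist $\beta_0,\delta>0$, depending only on $f,g,h$ and $K$, such that the following holds for (\ref{s1}),(\ref{s2}) whenever $n\ge2$ and $0<\beta<\beta_0$.

\noindent (i) If $\sigma>0$, every solution with $|y(0)|<\delta$ and $\max_k|x_k(0)-\bar x(s)|<\delta$ for some $s$ converges to the synchronized oscillation.

\noindent (ii) If $\sigma>\kappa$, then for almost every initial condition in $K_n$ the solution converges to the synchronized oscillation.

\noindent (iii) If $\sigma<0$, the initial conditions in $K_n$ whose solutions synchronize form a null set.

\noindent (iv) If $\sigma>0$, $\Gamma'(\pi)>0$ and $n$ is even, no solution with $|y(0)|<\delta$ and $\max_k|x_k(0)-\bar x(\theta_k^*)|<\delta$ synchronizes.
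\end{theorem}

Parts (i) and (iii) use only Katriel's sign conditions. Part (i) adds to his theorem a neighborhood of attraction whose width depends on neither $n$ nor $\beta$. Part (ii) is the global criterion, and (iv) will be used to test its sharpness.

The proof uses an attracting invariant torus. For each fixed $n$ its existence is classical \cite{fenichel,hps}. Since we need constants which do not depend on the dimension, we go through the graph transform argument. We write $D^+$ for the right derivative in $t$, and
$$\mu(L)=\lim_{\epsilon\downarrow0}\frac{\|I+\epsilon L\|-1}\epsilon$$
for the logarithmic norm of a linear map. The function $\mu$ is convex, and $\dot w=Lw+b$ implies $D^+|w|\le\mu(L)|w|+|b|$.

\begin{lemma}\label{graph}
Let $\mathcal D$ be the closed unit ball of a finite-dimensional normed space $X$. Give $\Real^N$ and $\Real^N\times X$ the maximum norms, and measure derivatives by their norms as multilinear maps. Consider a smooth system
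$$\dot\theta=\one+\beta F(\theta,u),\qquad\dot u=G(\theta,u)$$
on $\T^N\times\mathcal D$, with
$$\|F\|_{C^3},\|G\|_{C^3}\le M_0,\qquad\mu(G_u)\le-\nu<0,\qquad|G(\theta,0)|<\nu .$$
There exist $\beta_2,C>0$, depending only on $M_0$ and $\nu$, such that for $0<\beta<\beta_2$:

\noindent (i) $\T^N\times\mathcal D$ is forward invariant. The solutions which stay in it for all $t\in\Real$ fill out the graph of a function $U:\T^N\to\mathcal D$ with $\|U\|_{C^2}\le C$.

\noindent (ii) There is a continuous map $\Pi:\T^N\times\mathcal D\to\T^N$ such that the solution starting at $(\theta_0,u_0)$ approaches exponentially the solution on the graph with initial phase $\Pi(\theta_0,u_0)$. We have $|\Pi(\theta_0,u_0)-\theta_0|\le C\beta$, and the preimage under $\Pi$ of a null set is null.
\end{lemma}

\begin{proof}
Forward invariance follows from $D^+|u|\le-\nu|u|+|G(\theta,0)|$.

Fix $u_0\in\mathcal D$ and put $L=2M_0/\nu\ge2$. Let $(a,w)$ be a solution of the variational equation with $a(0)\ne0$, $w(0)=0$. As long as $|w|\le L|a|$ we have $|\dot a|\le\beta M_0L|a|$, so that $a\ne0$. At a time when $|w|=L|a|$ we have, if $\beta L^2<1$,
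$$D^+(|w|-L|a|)\le(M_0-\nu L+\beta M_0L^2)|a|<0 .$$
Hence $|w|\le L|a|$ for all $t\ge0$. The map $\theta_0\mapsto\theta(t)$ is thus a local diffeomorphism of $\T^N$ homotopic to the identity, and so a diffeomorphism. It follows that the time-$t$ image of $\T^N\times\{u_0\}$ is the graph of a smooth function $U_t$, with $\|DU_t\|\le L$ and
\begin{equation}\label{pde}
\partial_tU_t+DU_t\,[\one+\beta F(\cdot,U_t)]=G(\cdot,U_t).
\end{equation}
Differentiate (\ref{pde}) $j$ times in $\theta$, first with $j=2$ and then with $j=3$. Along a solution on the moving graph, the tensor $T=D^jU_t(\theta(t))$ satisfies
$$\dot T=G_uT+O(\beta\|T\|+1),\qquad T(0)=0,$$
where the implied constant depends only on $M_0$ and on the bounds for the lower derivatives of $U_t$. Thus $D^+\|T\|\le(-\nu+C\beta)\|T\|+C$, and $\|U_t\|_{C^3}\le C$ for small $\beta$.

For any solution in $\T^N\times\mathcal D$, the difference $w=u-U_t(\theta)$ satisfies
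$$\dot w=G(\theta,u)-G(\theta,U_t)-\beta DU_t\,[F(\theta,u)-F(\theta,U_t)].$$
Hence $D^+|w|\le(-\nu+\beta LM_0)|w|$, and $|w(t)|\le2e^{-\nu t/2}$ for small $\beta$. The time-$t$ images of $\T^N\times\mathcal D$ are nested compact sets. Each contains the graph of $U_t$ and lies within vertical distance $2e^{-\nu t/2}$ of it. Their intersection, which is the union of the solutions described in (i), is therefore the graph of a function $U$ with $\|U_t-U\|_{C^0}\le2e^{-\nu t/2}$. The Arzel\`a--Ascoli theorem gives $U\in C^2$ and $\|U\|_{C^2}\le C$. Taylor's formula along lines gives $\|DW\|_{C^0}^2\le4\|W\|_{C^0}\|D^2W\|_{C^0}$ for every $W\in C^2(\T^N,X)$, so that
$$\|U_t-U\|_{C^1}\le Ce^{-\nu t/4}.$$

Let $\varphi_t$ be the flow of $\one+\beta F(\cdot,U)$. The first and second derivatives of $\varphi_{\pm t}$ are bounded by $Ce^{C\beta t}$. For the solution starting at $(\theta_0,u_0)$, the point $z(t)=\varphi_{-t}(\theta(t))$ satisfies $z(0)=\theta_0$ and
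$$\dot z=\beta\,D\varphi_t(z)^{-1}\,[F(\cdot,U_t)-F(\cdot,U)](\varphi_tz).$$
For small $\beta$ the right side, as a function of $z$, has $C^1$ norm at most $C\beta e^{-\nu t/8}$. Therefore $z(t)$ converges uniformly to a limit $\Pi(\theta_0,u_0)$, with $|z(t)-\Pi|\le C\beta e^{-\nu t/8}$. It follows that $\theta(t)-\varphi_t(\Pi)$ decays exponentially when $\beta$ is small, as does $u(t)-U(\theta(t))$. By Gronwall's inequality, $\Pi(\cdot,u_0)$ changes distances by factors between $e^{-C\beta}$ and $e^{C\beta}$. Preimages of null sets under $\Pi(\cdot,u_0)$ are thus null, and Fubini's theorem gives the same for $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
All constants, and all smallness conditions on $\beta$, are independent of $n$. In the first four steps we assume $K\subset\cB$.

\medskip\noindent{\it Step 1: approach to the cycle.}
Near the cycle of $\dot x=f(x,0)$ there is a smooth asymptotic phase $\Theta$ \cite{guck,hps}, that is, a $\T$-valued function with
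$$\langle\nabla\Theta(x),f(x,0)\rangle=1,\qquad\Theta(\bar x(s))=s,\qquad\nabla\Theta(\bar x(s))=q(s).$$
A closed curve in $\Real^d$ has trivial normal bundle, so we can complete $\phi=\Theta(x)$ to coordinates $(\phi,r)$, with $r\in\Real^{d-1}$ vanishing on the cycle. The equation $\dot x=f(x,y)$ becomes
\begin{equation}\label{coord}
\dot\phi=1+\langle Z(\phi),y\rangle+O_2,\qquad\dot r=B(\phi)r+Q(\phi)y+O_2,
\end{equation}
where $O_2$ stands for smooth functions which are $O(|r|^2+|y|^2)$.

The multipliers of $\dot r=B(t)r$ are the nontrivial multipliers of $\bar x$. Hence $J'+B^*J+JB=-I$ has a periodic positive definite solution $J$. After replacing $r$ by $J(\phi)^{1/2}r$ we have $\mu(B(\phi))\le-3\nu$ for some $\nu>0$. Choosing an adapted Euclidean norm for $y$, and decreasing $\nu$, we also have $\mu(A)\le-3\nu$. Finally we multiply the norm of $y$, and then that of $r$, by constants so that
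$$|h(\bar x(\phi),0)|\le\nu/2,\qquad\|Q(\phi)\|\le\nu .$$

Let $(\theta_k,r_k)$ be the coordinates of $x_k$, and $m=\max(|r_1|,\dots,|r_n|,|y|)$. Then $D^+m\le-2\nu m+Cm^2+\beta(\nu/2+Cm)$. So there is $\epsilon_0\in(0,1)$ such that, for small $\beta$, we have $D^+m\le-\nu(m-\beta/2)$ whenever $m\le\epsilon_0$. If $m(0)\le\epsilon_0$, it follows that $m(t)\le m(0)e^{-\nu t}+\beta/2$. At the time $t_\beta=\nu^{-1}\log(2/\beta)$ we then have
\begin{equation}\label{entry}
m(t_\beta)\le\beta,\qquad|\theta(t_\beta)-\theta(0)-t_\beta\one|\le C(m(0)+\beta t_\beta).
\end{equation}

Each pair $(x_k,y)$ solves (\ref{unc}) with a forcing term added to the second equation. This term is $O(\beta)$ as long as all pairs remain in a fixed compact set. The solutions of (\ref{unc}) starting in $K$ are uniformly bounded and tend to $O$ uniformly. By Gronwall's inequality there is a time $t_1$ such that, for small $\beta$, all solutions starting in $K_n$ have $m(t_1)\le\epsilon_0$. They thus lie in the region $m\le\beta$ at time $t_1+t_\beta$.

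\medskip\noindent{\it Step 2: the invariant torus.}
In the region $m\le\beta$ we put $r_k=\beta\xi_k$, $y=\beta\eta$, and obtain
\begin{align}
\dot\theta_k&=1+\beta\big[\langle Z(\theta_k),\eta\rangle+\beta a_1(\theta_k,\xi_k,\eta)\big],\nonumber\\
\dot\xi_k&=B(\theta_k)\xi_k+Q(\theta_k)\eta+\beta a_2(\theta_k,\xi_k,\eta),\label{scaled}\\
\dot\eta&=A\eta+\frac1n\sum_{j=1}^n\big[h(\bar x(\theta_j),0)+\beta a_3(\theta_j,\xi_j,\eta)\big].\nonumber
\end{align}
The functions $a_i$ do not depend on $n$, and by Taylor's formula they depend smoothly on $\beta$ up to $\beta=0$. Let $u=(\xi_1,\dots,\xi_n,\eta)$, with the norm $\max(|\xi_1|,\dots,|\xi_n|,|\eta|)$, and write (\ref{scaled}) in the form used in Lemma \ref{graph}. Each block of $F$ and $G$ is a fixed function of one triple $(\theta_k,\xi_k,\eta)$, or an average of such functions, so the $C^3$ norms are bounded independently of $n$. Also $\mu(G_u)\le-2\nu+C\beta$ and $|G(\theta,0)|\le\nu/2+C\beta$. The lemma thus provides an invariant torus $u=U(\theta)$. We denote its $\eta$-component by $Y(\theta)$.

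Next we add to (\ref{scaled}) a passive oscillator $(\theta_0,\xi_0)$, which obeys the first two equations but does not appear in the third. Lemma \ref{graph} applies to the enlarged system as well. Let $R(\theta_0;\theta)$ be the $\xi_0$-component of its graph. Given a solution on the original torus, we can let the passive oscillator copy the $k$-th one. This produces a solution of the enlarged system for which $(\xi_0,u)$ stays in the unit ball for all $t\in\Real$. By Lemma \ref{graph}(i), the original torus is therefore given by
\begin{equation}\label{torus}
\xi_k=R(\theta_k;\theta),\qquad\eta=Y(\theta),\qquad\|R\|_{C^2},\|Y\|_{C^2}\le C .
\end{equation}

\medskip\noindent{\it Step 3: the flow on the torus.}
Write $Y(\theta)=\frac1n\sum_jP(\theta_j)+\beta Y_1(\theta)$. Invariance of the torus and the equation for $P$ give
$$DY_1\,\one-AY_1=W,\qquad W=\frac1n\sum_ja_3(\theta_j,\xi_j,\eta)-DY\,F,$$
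with $W$ evaluated on the torus. Since $\|U\|_{C^2}\le C$, we have $\|W\|_{C^1}\le C$. The only bounded solution of this equation is $Y_1(\theta)=\int_0^\infty e^{sA}W(\theta-s\one)ds$, whence $\|Y_1\|_{C^1}\le C$.

By (\ref{scaled}) and (\ref{torus}), the flow on the torus is exactly (\ref{ph}), with
$$e(\phi;\theta)=\langle Z(\phi),Y_1(\theta)\rangle+a_1(\phi,R(\phi;\theta),Y(\theta)).$$
The functions $e,e_\phi,e_{\phi\phi}$ are uniformly bounded. The differentials of $e$ and $e_\phi$ with respect to $\theta$ are uniformly bounded as functionals on $\Real^n$ with the maximum norm, which means that $\sum_j(|e_{\theta_j}|+|e_{\phi\theta_j}|)\le C$. Consequently
$$\sum_j\max_\phi|e_{\theta_j}|\le\sum_j\int_0^{2\pi}(|e_{\theta_j}|+|e_{\phi\theta_j}|)\,d\phi\le C .$$
Thus (\ref{rem}) holds with $M$ independent of $n$ and $\beta$, and Theorem \ref{phasethm} applies on the torus.

\medskip\noindent{\it Step 4: conclusion for $K\subset\cB$.}
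For small $\beta$ the synchronized oscillation satisfies $m\le\epsilon_0$, hence $m\le\beta$ by periodicity. It therefore lies on the torus, where it is the circle $\theta_1=\dots=\theta_n$, with angular velocity $\Omega(\phi)=1+\beta v(\phi;\phi\one)>0$. For any solution on the torus, $\dot\theta_1=\Omega(\theta_1)+O(\spr(\theta))$. If the spread decays exponentially, then $\int_0^{\theta_1(t)}d\phi/\Omega(\phi)-t$ converges exponentially, and so the solution converges to the synchronized oscillation. If the spread does not tend to zero, the solution does not synchronize.

By Step 1 and Lemma \ref{graph}(ii), every solution starting in $K_n$ approaches a solution on the torus exponentially. The latter is found by applying the flow for the time $t_1+t_\beta$ and then $\Pi$. Preimages of null sets under both maps are null. Hence (ii) and (iii) follow from the same parts of Theorem \ref{phasethm}.

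For the initial conditions in (i) or (iv), we have $m(0)\le C\delta$, and $\theta(0)$ is within $C\delta$ of $s\one$ or of $\theta^*$. By (\ref{entry}) and Lemma \ref{graph}(ii), the corresponding solution on the torus is, at time $t_\beta$, within $C(\delta+\beta t_\beta+\beta)$ of $(s+t_\beta)\one$ or of $\theta^*+t_\beta\one$. This distance is less than $\delta_1/2$ when $\delta$ and $\beta_0$ are small, so (i) and (iv) also follow from Theorem \ref{phasethm}.

\medskip\noindent{\it Step 5: arbitrary $K$ under Assumption \ref{A2}.}
Near $x_*$ we use an inner product for which $\langle f_x(x_*,0)x,x\rangle\ge3\nu_*|x|^2$, with $\nu_*>0$. For small $0<\epsilon'\le\epsilon\le\epsilon_0$ put
$$\mathcal N=\{|r|\le\epsilon,\ |y|\le\epsilon\},\qquad \mathcal N^*=\{|x-x_*|\le\epsilon,\ |y|\le\epsilon'\}.$$
The set $\mathcal N$ is a compact subset of $\cB$. Since $x_*$ is repelling for $\dot x=f(x,0)$, every point $(x,0)$ with $x\ne x_*$ belongs to $\cB$. Given $\epsilon$, we can thus choose $\epsilon'$ so that $\Sigma=\{|x-x_*|=\epsilon,\ |y|\le\epsilon'\}$ is contained in $\cB$.

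By compactness, there is a bounded time within which every solution of (\ref{unc}) starting in $K$ visits the interior of $\mathcal N\cup\mathcal N^*$, and every solution starting in $\Sigma$ visits the interior of $\mathcal N$. Both facts persist when a sufficiently small forcing is added to the equation for $y$. Under such forcing $\mathcal N$ is forward invariant, and $\mathcal N^*$ can be left only through $\Sigma$. The forced solutions starting in $K$ therefore remain in a fixed compact set, and eventually stay in $\mathcal N$ or in $\mathcal N^*$. While all pairs $(x_k,y)$ are near that compact set, the coupling term is $O(\beta)$. By continuation in time, the same conclusion holds for each pair when $\beta$ is small.

For $I\subset\{1,\dots,n\}$, let $W_I$ be the closed set of initial conditions for which, at all $t\ge0$, the pairs with $k\in I$ are in $\mathcal N^*$ and the others are in $\mathcal N$. Every solution starting in $K_n$ belongs to some $W_I$ at some integer time. The set $W_\emptyset$ is covered by Step 4, with $\mathcal N$ in place of $K$. It remains to show that $W_I$ is null when $I\ne\emptyset$.

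Take two solutions in $W_I$ whose initial values differ only in the variables $x_k$, $k\in I$. Denote their differences by $\Delta$, with phases lifted to $\Real$, and for $L\ge1$ put
$$\alpha_1=\max_{k\in I}|\Delta x_k|,\qquad\alpha_2=\max\Big(L|\Delta y|,\ \max_{k\notin I}|\Delta\theta_k|,\ \max_{k\notin I}|\Delta r_k|\Big).$$
Using (\ref{coord}) and $\mu(A),\mu(B)\le0$, we find, with $C$ independent of $\epsilon$ and $L$,
\begin{align*}
D^+\alpha_1&\ge(3\nu_*-C\epsilon)\alpha_1-CL^{-1}\alpha_2,\\
D^+\alpha_2&\le C(\epsilon+L^{-1})\alpha_2+CL\beta\max(\alpha_1,\alpha_2).
\end{align*}
We fix $L$ large and $\epsilon$ small, and then take $\beta$ small, so that $D^+\alpha_1\ge2\nu_*\alpha_1$ and $D^+\alpha_2\le\nu_*\alpha_1$ whenever $\alpha_2\le\alpha_1$. If $\alpha_1(0)>0=\alpha_2(0)$, then $\alpha_2<\alpha_1$ for all $t\ge0$ and $\alpha_1$ grows exponentially, contradicting $\alpha_1\le2\epsilon$. Hence $W_I$ contains at most one point for each value of $y$ and of the $x_k$ with $k\notin I$. By Fubini's theorem it is null.
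\end{proof}

\section{Explicit conditions and their sharpness}
\label{sharp}

Combining Theorem \ref{main} with Lemma \ref{gaps}, we obtain conditions which can be checked by a single integration.

\begin{corollary}\label{explicit}
Under the hypotheses of Theorem \ref{main}, the conclusion of part (ii) holds if
\begin{equation}\label{c3}
\Gamma'(0)>\frac14\int_0^{2\pi}|\Gamma'''+\Gamma'|,
\end{equation}
and also if, for some constant $c$,
\begin{equation}\label{c2}
\Gamma'(0)>\int_0^{2\pi}|\Gamma''+\Gamma-c| .
\end{equation}
\end{corollary}

Neither condition restricts the coefficient of $\cos\phi$ in $\Gamma$, so the interaction may be far from odd.

There are also odd interactions for which these conditions give new information on (\ref{daido}). The criterion of \cite{pry}, Theorem 2.1, requires
$$\tau\int_{-\pi}^{\pi}\max(\Gamma''',0)\le4\Big(1+\frac\tau{2\pi}\Big)\Gamma'(0),$$
where $\Gamma'<0$ outside $[-\tau,\tau]$. For $\Gamma=\sin\phi+(2k)^{-2}\sin k\phi$ this fails when $k$ is large, since the integral grows like $k$, whereas (\ref{c2}) holds for all $k\ge2$. We do not claim, conversely, to cover every interaction treated in \cite{pry}.

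\begin{proposition}\label{optimal}
For every $0<c<\frac14$ there are polynomials $f,g,h$, with $d=2$ and $p=1$, for which Assumptions \ref{A1} and \ref{A2} hold,
$$\Gamma'(0)>c\int_0^{2\pi}|\Gamma'''+\Gamma'|,$$
and, for all even $n$ and all small $\beta>0$, there is a nonempty open set of initial conditions, with every $(x_k,y)$ near $O$, from which no solution synchronizes.
\end{proposition}

\begin{proof}
We first show that every real trigonometric polynomial $\Gamma$, of degree $N$ say, is an interaction function. Identify $\Real^2$ with $\mathbb{C}$ and take
$$f(x,y)=(1-|x|^2)x+i(1+yz(x))x,\qquad g(y)=-y,\qquad h=h(x),$$
where $z,h$ are real polynomials on $\Real^2$ with $z(e^{is})=\sum_{|k|\le N}e^{iks}$ and $h(e^{is})=\Gamma(s)+\Gamma'(s)$. The equation for $|x|$ does not involve $y$, and both assumptions hold, with $\bar x(s)=e^{is}$ and $x_*=0$. We have $Z(s)=z(e^{is})$ and $P=\Gamma$. Since $Z$ is the Dirichlet kernel, (\ref{defG}) returns $\Gamma$.

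The function $w(\phi)=\frac12(|\cos\phi|-|\sin\phi|+\cos\phi)$ has mean zero, and
$$w(0)=1,\qquad w(\pi)=0,\qquad w''+w=\delta_{\pi/2}+\delta_{-\pi/2}-\delta_0-\delta_\pi,$$
where $\delta_a$ is the unit mass at $a$. Let $w_N$ be a Fej\'er mean of $w$ with $\max|w_N-w|<\epsilon$, and choose $\Gamma$ with $\Gamma'=w_N-\epsilon\cos\phi$. Then
$$\Gamma'(0)>1-2\epsilon,\qquad\Gamma'(\pi)>0,\qquad\int_0^{2\pi}|\Gamma'''+\Gamma'|\le4 .$$
We take $\epsilon$ so small that $1-2\epsilon>4c$, and apply Theorem \ref{main}(iv).
\end{proof}

A second harmonic is the simplest source of clustering in phase models \cite{hansel}. For the following family, which contains interactions that are neither odd nor sinusoidal, Theorem \ref{main} locates the threshold for almost global synchronization exactly.

\begin{corollary}\label{two}
Under the hypotheses of Theorem \ref{main}, suppose that
$$\Gamma(\phi)=c_0+c_1\cos\phi+a\sin\phi+b\sin2\phi,\qquad b\ge0 .$$
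Then for $n\ge2$ and $0<\beta<\beta_0$:

\noindent (i) If $a>2b$, almost every solution starting in $K_n$ converges to the synchronized oscillation.

\noindent (ii) If $|a|<2b$, the synchronized oscillation attracts a neighborhood of itself, but for even $n$ there is a nonempty open set of initial conditions from which no solution synchronizes.

\noindent (iii) If $a<-2b$, almost no solution starting in $K_n$ synchronizes.
\end{corollary}

\begin{proof}
We have $\sigma=a+2b$ and $\Gamma'(\pi)=2b-a$, and $\kappa\le4b$ by Lemma \ref{gaps}(iii).
\end{proof}

\section{Application to $\lambda-\omega$ and Van der Pol oscillators}
\label{examples}

We now revisit two examples from \cite{katriel}. Here $\beta$ may have either sign, a negative $\beta$ being treated by replacing $\Gamma$ with $-\Gamma$.

To verify Assumption \ref{A2} we use the following remark. Suppose that all solutions of (\ref{unc}) are bounded for $t\ge0$ and have $y(t)\to0$, and that every solution of $\dot x=f(x,0)$ other than $x_*$ tends to the cycle. Then the $\omega$-limit set of a solution of (\ref{unc}) either meets the open set $\cB$ or equals $\{(x_*,0)\}$. The solution thus tends to $O$ or to $(x_*,0)$.

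The first example is the system of $\lambda-\omega$ oscillators
\begin{align}
\dot u_k&=\lambda(r_k)u_k-\omega(r_k)v_k+F(u_k,v_k)y,\nonumber\\
\dot v_k&=\omega(r_k)u_k+\lambda(r_k)v_k,\label{lw}\\
\dot y&=-\alpha y+\frac\beta n\sum_{j=1}^n(au_j+bv_j),\nonumber
\end{align}
where $r_k=(u_k^2+v_k^2)^{1/2}$. We assume that the right sides are smooth, and that $\alpha>0$, $\lambda(1)=0$, $\lambda'(1)<0$ and $\omega(1)=1$. With $\chi=\omega'(1)/\lambda'(1)$ we have
$$Z(s)=-F(\cos s,\sin s)(\sin s+\chi\cos s),$$
$$P(s)=\frac{(\alpha a-b)\cos s+(a+\alpha b)\sin s}{1+\alpha^2},\qquad\sigma=\frac1{2\pi}\int_0^{2\pi}Z(s)P'(s)\,ds .$$
For this system the local condition of \cite{katriel} decides the almost global question as well.

\begin{proposition}\label{lwprop}
Assume $\sigma\ne0$, and let $K\subset\cB$ be compact. There exists $\beta_0>0$ such that, for all $n\ge2$ and $0<|\beta|<\beta_0$, almost every solution of (\ref{lw}) starting in $K_n$ converges to the synchronized oscillation if $\sigma\beta>0$, and almost none synchronizes if $\sigma\beta<0$. If moreover $F$ is bounded, $\lambda>0$ on $[0,1)$ and $\lambda<0$ on $(1,\infty)$, then $K$ may be any compact subset of $\Real^3$.
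\end{proposition}

\begin{proof}
Since $P$ is a combination of $\cos$ and $\sin$, so is $\Gamma$, whatever $F$ may be. Hence $\kappa=0$ for both $\Gamma$ and $-\Gamma$, and Theorem \ref{main} applies. Under the additional hypotheses, solutions of the uncoupled system satisfy $\dot r\le\sup|F|\,|y(0)|e^{-\alpha t}$ when $r\ge1$, so they are bounded. The eigenvalues of $f_x$ at the origin have real part $\lambda(0)>0$, and Assumption \ref{A2} follows from the remark above.
\end{proof}

The conditions on $\lambda$ hold in particular for the Ginzburg--Landau oscillator, $\lambda(r)=1-r^2$.

The second example is
\begin{equation}\label{vdp}
\ddot v_k+\varepsilon(v_k^2-1)\dot v_k+v_k=y,\qquad\dot y=-y+\frac\beta n\sum_{j=1}^nv_j .
\end{equation}
Simulations in \cite{katriel}, with $\varepsilon=1$ and $n=3$, show synchronization at $\beta=-0.5$ and its absence at $\beta=0.5$. We prove that the sign has this effect for all $n$ when the nonlinearity and the coupling are weak.

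\begin{proposition}\label{vdpprop}
There exists $\varepsilon_0>0$ with the following property. For every $0<\varepsilon<\varepsilon_0$ and every compact $K\subset\Real^3$ there is $\beta_0>0$ such that, for all $n\ge2$, almost every solution of (\ref{vdp}) starting in $K_n$ converges to the synchronized oscillation if $-\beta_0<\beta<0$, and almost none synchronizes if $0<\beta<\beta_0$.
\end{proposition}

\begin{proof}
For one oscillator with $y=0$, put $x=(v,\dot v)=(r\cos\vartheta,-r\sin\vartheta)$. Then
$$\dot r=\varepsilon(1-r^2\cos^2\vartheta)r\sin^2\vartheta,\qquad\dot\vartheta=1+\varepsilon(1-r^2\cos^2\vartheta)\sin\vartheta\cos\vartheta .$$
Near $r=2$, the return map and the return time for the ray $\vartheta=0$ are
$$\mathcal R(r)=r+\varepsilon\pi r(1-r^2/4)+O(\varepsilon^2),\qquad T(r)=2\pi+O(\varepsilon^2),$$
and these expansions may be differentiated in $r$. There is thus a cycle through a point $r=2+O(\varepsilon)$ of the ray, with multiplier $1-2\pi\varepsilon+O(\varepsilon^2)$.

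Along the ray, the asymptotic phase, measured in units of time, satisfies $\Theta(\mathcal R(r))=\Theta(r)+T(r)$ modulo the period. Differentiating at the fixed point gives $\partial_r\Theta=T'/(\mathcal R'-1)=O(\varepsilon)$. Together with $\langle q,\dot{\bar x}\rangle=1$, this yields $q(0)=(0,-\frac12)+O(\varepsilon)$. We solve the equations for $\bar x$ and $q$ over one period and rescale the period to $2\pi$. Up to errors which are $O(\varepsilon)$ in $C^2$, we obtain
$$Z(s)=-\tfrac12\cos s,\qquad P(s)=\cos s+\sin s,\qquad\Gamma(\phi)=-\tfrac14(\cos\phi+\sin\phi).$$
For small $\varepsilon$, therefore, $\sigma<0$ and $-\Gamma$ satisfies (\ref{c2}).

It remains to check Assumption \ref{A2}. For the uncoupled system put $\Phi(v)=\varepsilon(v^3/3-v)$ and $\zeta=\dot v+\Phi(v)+y$, so that $\dot v=\zeta-\Phi(v)-y$ and $\dot\zeta=-v$. For $\varepsilon\le1$ we have
\begin{align*}
\frac d{dt}(v^2+\zeta^2-\zeta\arctan v)&\le-2v(\Phi+y)+v\arctan v+\frac{(\Phi+y)^2-\zeta^2}{2(1+v^2)}\\
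&\le C-\frac\varepsilon2v^4-\frac{\zeta^2}{2(1+v^2)},
\end{align*}
with $C$ depending on $\varepsilon$ and $y(0)$. This is negative outside a compact set, so all solutions are bounded for $t\ge0$. The eigenvalues of $f_x$ at the origin have real part $\varepsilon/2$. By Li\'enard's theorem (\cite{perko}, section 3.8) the unforced oscillator has only one periodic orbit, and by the Poincar\'e--Bendixson theorem this orbit attracts all nonzero solutions. The remark above and Theorem \ref{main} complete the proof.
\end{proof}

\section{Discussion}
\label{discussion}

Theorem \ref{main} describes weak coupling in terms of two numbers, both computed from a single oscillator and its environment. The sign of $\sigma$ decides whether synchrony attracts at all. The number $\kappa$ measures the effect of the higher harmonics of $\Gamma$, and when $\sigma>\kappa$ no other behavior, whether clustered, quasiperiodic or chaotic, is reached from a subset of $K_n$ of positive measure. To apply the result to a given model, one computes $\bar x$ and $q$, forms $\Gamma$, and checks (\ref{c3}) or (\ref{c2}).

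Some exceptional solutions are unavoidable. The torus of section \ref{weak} is compact and invariant, so for $n\ge2$ it cannot lie entirely in the basin of one asymptotically stable periodic orbit.

Several questions remain. The condition $\sigma>\kappa$ gives the exact threshold in Corollary \ref{two}, and leads to the best constant in (\ref{c3}), but we have not obtained a necessary and sufficient condition for general $\Gamma$. We have not evaluated $\beta_0$, nor checked the criterion for (\ref{vdp}) at $\varepsilon=1$. Although $\beta_0$ is independent of $n$, the proof does not bound the typical time to synchronize independently of $n$. Finally, the argument uses the fact that identical oscillators on the torus never overtake one another, so populations with different frequencies would require a further idea.

\end{document}
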